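# Faithfulness Separates Causal Models with the Same Observed Marginals

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks whether two causal structures that generate exactly the same observed distributions can still be told apart under the Markov and Faithfulness Conditions. We show that they can, from certain strictly positive distributions, and we measure how far this goes.

A causal structure is a directed acyclic graph $G$ over a set of variables $\mathbf V$. The members of a subset $\mathbf O$ are observed, and the rest are latent. Two conditions relate $G$ to a distribution over $\mathbf V$.

**Markov Condition:** Given its parents, each variable is independent of its other non-descendants.

**Faithfulness Condition:** The distribution has no conditional independence relations beyond those that the Markov Condition entails.

A distribution over $\mathbf O$ is a **marginal of** $G$ if it extends to a distribution over $\mathbf V$ satisfying the first condition. It is a **faithful marginal of** $G$ if it has an extension satisfying both. Following Spirtes and Verma (1992), two graphs are:

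- **faithful entailment equivalent over O** if they entail the same conditional independence relations among members of $\mathbf O$;
- **strong Markov equivalent over O** if they have the same marginals;
- **strong faithful equivalent over O** if they have the same faithful marginals.

Without latent variables these relations coincide. With latent variables, Spirtes and Verma decide the first in polynomial time. They observe that it does not entail the third, citing an example of Verma and Pearl (1991) in which the two graphs have different marginals.

Later work has concentrated on the first two relations. Zhang (2008) found all the edge orientations that conditional independence determines, and Hu and Evans (2020) gave a faster equivalence test. Evans (2016, 2018) studied the sets of marginals. Ansanelli, Wolfe, and Spekkens (2025) classify small graphs by strong Markov equivalence, which they treat as the finest distinction that observation can draw.

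Does strong Markov equivalence remain the limit when faithfulness is assumed? Deterministic relations among observed variables give trivial exceptions. For instance, two equal fair bits form a faithful marginal of $A\to B$, but not of $A\leftarrow L\to B$. We therefore consider strictly positive observed distributions, and prove the following.

1. An explicit distribution over four finite variables has a faithful explanation, and in every faithful explanation two specified variables are direct, unconfounded causes. Yet the explaining graph is strong Markov equivalent to one in which no observed variable causes anything (Theorem 1).
2. A marginal over five finite variables can have exactly the independence relations of its graph, and still be a faithful marginal of no graph at all (Theorem 2).
3. For $m\ge5$ observed variables, one strong Markov equivalence class contains at least $2^{\binom{m-3}{2}}$ strong faithful equivalence classes. One latent variable suffices, and for such graphs the leading term of the exponent is optimal (Theorem 3).
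4. Over fixed finite domains, the distributions that separate two strong Markov equivalent graphs are nowhere dense among their marginals (Theorem 4). Under a quantitative form of faithfulness, the inference in item 1 extends to a neighborhood (Theorem 5). When two of the observed variables have countably infinite domains, the conclusions of items 1 and 2 hold for typical marginals of the same graphs, in the sense of Baire category (Theorem 6).

Two restrictions should be kept in mind. First, faithfulness is imposed on all of $\mathbf V$, as it is by Spirtes and Verma. If it is imposed only on $\mathbf O$, these separations disappear. Second, only the observed distributions are strictly positive. Their extensions to the latent variables have zeros.

The closest earlier result is that of Wood and Spekkens (2015): correlations that violate a Bell inequality, while having the independence relations of a Bell experiment, admit no faithful explanation. Our distributions violate no Bell inequality, and some of their explanations are faithful while others cannot be. We use the old idea that perfect correlation forces a hidden variable model to be deterministic (Suppes and Zanotti 1976). To obtain determinism without perfect correlation, we use the equality case of a standard bound for Hadamard matrices (Best 1977). Meek (1995) and Boeken, Forré, and Mooij (2025) show that faithfulness is typical among distributions over $\mathbf V$. Theorem 6 shows that having a faithful extension need not be typical among their marginals.

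## 2 Preliminary Definitions

All graphs are finite, directed, and acyclic. Variables take values in standard Borel spaces, and there is no other restriction on the domains of latent variables. A vertex counts as its own ancestor and descendant.

A **collider** on a path is an inner vertex at which both edges point inward. A **trek** is a path with no colliders. Two vertices are joined by a trek if and only if they have a common ancestor. A path **d-connects** its endpoints given $\mathbf Z$ if each collider has a descendant in $\mathbf Z$ and no other vertex of the path is in $\mathbf Z$.

We use two standard facts. A distribution is Markov for $G$ if and only if it can be generated by making each variable a function of its parents and an independent noise term. A Markov distribution is faithful if and only if every two vertices that are d-connected given a set are dependent given that set (see Geiger, Verma, and Pearl 1990).

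A distribution over $\mathbf O$ **matches** $G$ if its conditional independence relations are exactly those that $G$ entails over $\mathbf O$. Every faithful marginal of $G$ matches $G$.

In the following graphs $L$, $M_1$, and $M_2$ are latent:

$$G_0:\quad X\to A\leftarrow L\to B\leftarrow Y$$

$$G_1:\quad X\leftarrow M_1\to A\leftarrow L\to B\leftarrow M_2\to Y$$

Let $G_2$ be $G_0$ with a further observed vertex $D$ and the edge $A\to D$.

$G_0$ and $G_1$ are strong Markov equivalent over $\{X,Y,A,B\}$. In one direction, take $M_1=X$ and $M_2=Y$. In the other, $G_1$ entails each independence relation in the Markov Condition for $G_0$.

A graph containing $X,Y,A,B$ is **direct** if:

(i) it contains the edges $X\to A$ and $Y\to B$;

(ii) each of these edges is the only trek between its endpoints; and

(iii) $A$ and $B$ have no children.

Thus $G_0$ is direct and $G_1$ is not.

Let $P$ be a distribution over $X,Y,A,B$, where $X$ and $Y$ are discrete with full support and $A,B\in\{+1,-1\}$. A **local model** for $P$ is a further variable $\Lambda$ such that $X,Y,\Lambda$ are mutually independent, and $(X,A)$ is independent of $(Y,B)$ given $\Lambda$. In a local model put

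$$u_x=E[A\mid X=x,\Lambda],\qquad v_y=E[B\mid Y=y,\Lambda].$$

Then

$$E[AB\mid X=x,Y=y]=E[u_xv_y].\tag{1}$$

$P$ is **rigid** if in every local model, almost surely, $A$ is a function of $(X,\Lambda)$ and $B$ is a function of $(Y,\Lambda)$.

## 3 The Four Variable Example

### 3.1 Rigidity and Orientation

**Lemma 1:** Suppose that $P$ matches $G_0$ and is a faithful marginal of a graph $G$. Let $\Lambda$ be the set of common ancestors of $A$ and $B$ in $G$.

(a) In the faithful extension, $\Lambda$ is a local model for $P$.

(b) If all vertices adjacent to $A$ are in $\{X\}\cup\Lambda$, and all vertices adjacent to $B$ are in $\{Y\}\cup\Lambda$, then $G$ is direct.

(c) If $P$ is rigid, then $G$ is direct.

**Proof.** By faithfulness, the pairs $(X,Y)$, $(X,B)$, and $(Y,A)$ have no common ancestor. The pairs $(X,A)$, $(Y,B)$, and $(A,B)$ each have one. In particular $\Lambda$ is not empty. $A$ is not in $\Lambda$, since otherwise a common ancestor of $X$ and $A$ would be an ancestor of $B$. Similarly $B$ is not in $\Lambda$. Neither are $X$ and $Y$.

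(a) The ancestors of $X$, the ancestors of $Y$, and $\Lambda$ are three disjoint sets, each closed under taking parents. Hence they are mutually independent. Let $\mathbf S$ be the set of ancestors of $X$ or $A$, and $\mathbf T$ the set of ancestors of $Y$ or $B$. Both are closed under taking parents, and $\mathbf S\cap\mathbf T=\Lambda$. Given $\Lambda$, the sets $\mathbf S\setminus\Lambda$ and $\mathbf T\setminus\Lambda$ are functions of disjoint sets of noise terms. So they are conditionally independent.

(b) No member of $\Lambda$ is a child of $A$, because $G$ is acyclic. $X$ is not a child of $A$, because the members of $\Lambda$ would then be common ancestors of $X$ and $B$. Hence $A$ has no children.

There is a trek from $X$ to $A$, and the last edge of any such trek comes from $X$ or from $\Lambda$. In the second case $X$ would share an ancestor with a member of $\Lambda$, and hence with $B$. So the trek is the edge $X\to A$. The argument for $Y$ and $B$ is symmetric.

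(c) By (a) and rigidity, $A$ is a function of $\{X\}\cup\Lambda$. Given this set, $A$ is independent of every other vertex. By faithfulness, no vertex outside the set is adjacent to $A$. The corresponding statement holds for $B$, so (b) applies. Q.E.D.

Let $K$ be the $4\times4$ matrix with $+1$ on the diagonal and $-1$ elsewhere. It is symmetric, and $K^2=4I$. When $X$ and $Y$ range over $\{1,2,3,4\}$, put

$$\delta(P)=8-\sum_{x,y}K_{xy}\,E[AB\mid X=x,Y=y].$$

**Lemma 2:** In every local model for $P$,

$$\sum_xE[1-u_x^2]+\sum_yE[1-v_y^2]\le\delta(P).$$

In particular, if $\delta(P)=0$ then $P$ is rigid.

**Proof.** By (1), $\delta(P)=8-E[u^{\mathsf T}Kv]$. The inequality follows from

$$u^{\mathsf T}Kv\le2\|u\|\,\|v\|\le\|u\|^2+\|v\|^2.$$

If $\delta(P)=0$, each $u_x$ and $v_y$ is almost surely $\pm1$, so $A=u_X$ and $B=v_Y$. Q.E.D.

### 3.2 A Rigid Distribution with a Faithful Extension

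Rigidity forces determinism. The next lemma shows that in $G_0$ this is compatible with faithfulness.

**Lemma 3:** Let $X$ and $Y$ be discrete, and let $L=(f,g)$ be a random pair of $\pm1$-valued functions on their domains. Let $X,Y,L$ be independent, $A=f(X)$, and $B=g(Y)$. Suppose that the observed marginal is strictly positive and matches $G_0$. Suppose also that neither $f$ nor $g$ is almost surely confined to a set of two functions. Then the joint distribution is faithful to $G_0$.

**Proof.** Only d-connections that mention $L$ remain to be checked. Because $A$ depends on $X$, the function $f$ is non-constant with positive probability. Up to symmetry there are three cases.

*$X$ and $A$, given a set containing $L$.* The conditional distribution of $X$ is its marginal, which has full support. So $X$ and $f(X)$ are dependent whenever $f$ is non-constant.

*$X$ and $L$, given a set $\mathbf Z$ containing $A$.* By positivity, every value of $X$ is possible given $\mathbf Z$. A non-constant $f$, together with the value of $A$, excludes some value of $X$.

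*$A$ and $L$, given any set $\mathbf Z$.* If $X\in\mathbf Z$, then $A$ is determined by $L$ and $\mathbf Z$, but by positivity not by $\mathbf Z$ alone.

Otherwise $\mathbf Z\subseteq\{Y,B\}$. Put $h=E[A\mid L]=E[A\mid L,\mathbf Z]$. This is not almost surely constant, because $A$ and $B$ are dependent. If $A$ were independent of $L$ given $\mathbf Z$, then $h$ would be a function of $(Y,B)$. Since $Y$ is independent of $L$, for every $y$ we would have $h=\phi_y(g(y))$ almost surely, for some function $\phi_y$ on $\{+1,-1\}$. Each $\phi_y$ is injective, since $h$ is not constant. Then $h$ takes two values and determines all of $g$, contrary to the hypothesis. Q.E.D.

Call $f\in\{+1,-1\}^4$ **even** if it has an even number of negative entries. Of the eight even vectors, two are constant and six are balanced. For even $f$ put $\hat f=Kf/2$. Then

$$\hat f=-f\ \text{ if $f$ is constant},\qquad \hat f=f\ \text{ if $f$ is balanced},\qquad f^{\mathsf T}K\hat f=8.\tag{2}$$

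**Theorem 1:** Let $s=(+1,+1,-1,-1)$. For $x,y\in\{1,2,3,4\}$ and $a,b\in\{+1,-1\}$, let

$$P^*(x,y,a,b)=\frac{2+K_{xy}\,ab+\mathbf 1[a=s_x\text{ and }b=s_y]}{144}.$$

Then $P^*$ is a strictly positive faithful marginal of $G_0$. Every graph of which $P^*$ is a faithful marginal is direct, however many latent variables it has. Hence $G_0$ and $G_1$ are strong Markov equivalent over $\mathbf O$, but not strong faithful equivalent over $\mathbf O$.

**Proof.** Let $X$ and $Y$ be uniform. Let $f$ equal $s$ with probability $2/9$, and each other even vector with probability $1/9$. Put $L=(f,\hat f)$, $A=f(X)$, and $B=\hat f(Y)$. By (2), exactly $2+K_{xy}ab$ even vectors have $f(x)=a$ and $\hat f(y)=b$. So the observed marginal is $P^*$, and each of its entries is at least $1/144$. By (2) again, $\delta(P^*)=0$, so $P^*$ is rigid.

We next check that $P^*$ matches $G_0$. It is invariant under exchanging $(X,A)$ with $(Y,B)$. Up to this symmetry, the table lists all d-connections among observed variables in $G_0$. For each, it gives a $2\times2$ subtable of the probabilities, by rows and up to a positive factor. The subtables use the values $1,3$ of $X$ and $Y$, and $+1,-1$ of $A$ and $B$. Conditioning variables are set to $1$.

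| Pair | Given | Subtable |
|---|---|---|
| $X,A$ | nothing, or $Y$ | $(5,4;\ 4,5)$ |
| $X,A$ | $B$ | $(8,10;\ 6,12)$ |
| $X,A$ | $Y,B$ | $(4,1;\ 1,4)$ |
| $A,B$ | nothing | $(28,44;\ 44,28)$ |
| $A,B$ | $X$ | $(8,12;\ 10,6)$ |
| $A,B$ | $X,Y$ | $(4,1;\ 1,3)$ |
| $X,B$ | $A$ | $(8,12;\ 6,10)$ |
| $X,B$ | $Y,A$ | $(4,1;\ 1,3)$ |
| $X,Y$ | $A,B$ | $(4,1;\ 1,3)$ |

Each subtable is nonsingular, so each pair is conditionally dependent. By Lemma 3 the joint distribution is faithful to $G_0$. The remaining claims follow from Lemma 1(c). Q.E.D.

### 3.3 A Marginal with No Faithful Explanation

**Lemma 4:** Suppose that a distribution over $X,Y,A,B,D$ matches $G_2$, and that its marginal over $X,Y,A,B$ is rigid. Then it is not a faithful marginal of any graph.

**Proof.** Suppose it is a faithful marginal of $G$. By Lemma 1, with $D$ treated as latent, $A$ has no children in $G$. Since $X$ and $D$ are dependent, a trek joins them. A childless vertex cannot be an inner vertex of a trek, so this trek d-connects $X$ and $D$ given $A$. But $X$ and $D$ are independent given $A$, which contradicts faithfulness. Q.E.D.

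**Theorem 2:** Extend $P^*$ by letting $D=A$ with probability $1-\varepsilon$ and $D=-A$ otherwise, using independent noise. For all sufficiently small $\varepsilon>0$, the result is a strictly positive marginal of $G_2$ that matches $G_2$, but is not a faithful marginal of any graph.

**Proof.** By Lemma 4 it suffices to check that the distribution matches $G_2$. Let observed vertices $U$ and $W$ be d-connected given an observed set $\mathbf Z$. If $D$ is not involved, Theorem 1 applies. There are four other cases.

- If $\{U,W\}=\{A,D\}$, dependence follows from positivity and $\varepsilon<1/2$.
- If $U=D$ and $W\ne A$, then $A\notin\mathbf Z$, and $A$ and $W$ are d-connected given $\mathbf Z$. Dependence follows from $E[D\mid W,\mathbf Z]=(1-2\varepsilon)E[A\mid W,\mathbf Z]$.
- If $D\in\mathbf Z$ and $A\in\mathbf Z\cup\{U,W\}$, the d-connection also holds without $D$. Conditioning on $D$ multiplies each conditional table by a positive function of $A$, which preserves its rank.
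- If $D\in\mathbf Z$ and $A\notin\mathbf Z\cup\{U,W\}$, the d-connection also holds with $A$ in place of $D$. So the dependence holds at $\varepsilon=0$, and by continuity for small $\varepsilon$. Q.E.D.

## 4 The Splitting Construction

Let $H$ be a graph over $\mathbf A=\{A_1,\dots,A_k\}$, with $k\ge2$. Form $H^+$ by adding $X$ and $L$ as parents of every $A_i$, and adding $L\to B\leftarrow Y$. Only $L$ is latent, so there are $m=k+3$ observed variables. Because $L$ is an unrestricted common cause of all of $\mathbf A$, the set of marginals of $H^+$ carries no information about $H$. The set of faithful marginals determines every adjacency.

**Theorem 3:** For fixed $k$, all the graphs $H^+$ are strong Markov equivalent over $\mathbf O$. If $H_1$ and $H_2$ have different adjacencies, then some strictly positive distribution over finite domains is a faithful marginal of exactly one of $H_1^+$ and $H_2^+$.

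Every undirected graph has an acyclic orientation, so this one strong Markov equivalence class contains at least $2^{\binom{m-3}{2}}$ strong faithful equivalence classes. There are at most $(m+1)!\,2^{\binom{m+1}{2}}$ graphs with $m$ given observed vertices and one latent vertex. Both numbers are $2^{(1/2+o(1))m^2}$.

When $H_1$ and $H_2$ share a causal order, the theorem shows that $H_1^+$ and $H_2^+$ are strong faithful equivalent if and only if $H_1=H_2$. When the orders differ, we do not know whether the faithful marginals also determine the unshielded colliders of $H$.

The construction uses a known fact (Geiger, Verma, and Pearl 1990; Meek 1995). If two vertices are d-connected given $\mathbf Z$, one can choose a d-connecting path, and a directed path from each of its colliders to $\mathbf Z$, with the following properties. The directed paths are pairwise disjoint, meet the connecting path only at their first vertices, and meet $\mathbf Z$ only at their last vertices. Call the union of all these paths a **connecting tree**. If the connecting path has $t$ colliders, the tree has $t+1$ parentless vertices, or **sources**. They alternate with the colliders along the path.

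**Splitting Construction (Input: $H$; Output: $P_H$)**

A) For each triple $(A_i,A_j,\mathbf Z)$ that is d-connected in $H$, choose a connecting tree. If $A_i$ and $A_j$ are adjacent, choose the single edge. Give the sources independent fair values $\xi_0,\dots,\xi_t\in\{0,1\}$, in order along the path. Let each other vertex of the tree be the integer sum of its parents in the tree. Set all remaining vertices to $0$. Call this distribution over $\mathbf A$ the **witness** for the triple.

B) Number the witnesses $1,\dots,w$, and add $3r$ to every coordinate of witness $r$. Their supports are now disjoint. Partition $\{0,\dots,3w+2\}^k$ into **blocks**: the supports of the witnesses, and a singleton for each remaining point.

C) Let $L$ range over quadruples $(q_1,q_2,q_3,q_4)$ in which each $q_x$ is a witness or a point mass, and each block supports an even number of the $q_x$. Let $X$ range over $\{1,2,3,4\}$. Given $L$ and $X=x$, draw $\mathbf A$ from $q_x$.

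D) For each block $\gamma$, define the even vector $f_\gamma$ by $f_\gamma(x)=+1$ if $q_x$ is supported in $\gamma$, and $f_\gamma(x)=-1$ otherwise. Let $Y$ range over pairs $(\gamma,y)$ with $y\in\{1,2,3,4\}$. When $Y=(\gamma,y)$, set $B=\hat f_\gamma(y)$.

E) Give $X$, $Y$, and $L$ independent distributions with full support, chosen so that the joint distribution is faithful to $H^+$. Output the observed marginal $P_H$.

Step D) forces every explanation of $P_H$ to determine the block of $\mathbf A$ from $X$ and the common cause. The edges among the $A_i$ must then produce their dependencies inside single blocks, and the shapes of the blocks limit which graphs can do so. The Appendix shows that step E) is possible and proves Theorem 3.

## 5 The Set of Separating Distributions

### 5.1 Finite Domains

Theorem 1 uses a distribution on the boundary of the set of marginals. The next theorem, a short consequence of known results, shows that any finite example must be exceptional.

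**Theorem 4:** Fix a finite domain with at least two values for each observed variable. For every graph $G$, the set of marginals is closed, and the faithful marginals include a dense, relatively open subset of it. Hence over these domains strong faithful equivalence entails strong Markov equivalence. Conversely, the faithful marginals of strong Markov equivalent graphs differ only on a set that is nowhere dense among their marginals.

**Proof.** There is a finite size, depending only on $G$ and the observed domains, such that latent domains of that size generate all marginals of $G$ (Rosset, Gisin, and Wolfe 2018; Fraser 2020). This bound is proved after reducing to parentless latent variables. It transfers back to $G$ by letting each latent variable also carry the values of its parents.

So the marginals are the image of a product of simplices under a polynomial map, and form a compact set. The faithful parameters form a semialgebraic set of full Lebesgue measure (Meek 1995). Their image is therefore dense among the marginals, and is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic set is a finite union of locally closed sets, and a dense set of that form has dense interior. Q.E.D.

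The inference in Theorem 1 is nevertheless stable if faithfulness holds with a margin. Call a faithful distribution **$\eta$-faithful** if every two adjacent vertices have conditional mutual information at least $\eta$ bits given every set of other vertices.

**Theorem 5:** For every sufficiently small $\eta>0$, $P^*$ has a neighborhood among the marginals of $G_0$ over the same domains in which every $P$ has two properties. First, $P$ has an $\eta$-faithful extension for $G_0$. Second, every graph for which $P$ has an $\eta$-faithful extension is direct.

**Proof.** By absorbing the noise terms of $A$ and $B$ into $L$, we can generate every marginal of $G_0$ from distributions for $X$ and $Y$ and a distribution $\mu$ over the 256 pairs $(f,g)$. The conditional distributions of $(A,B)$ given $(X,Y)$ therefore form a polytope.

Let $\mu^*$ be the distribution used in Theorem 1. For each $0<t<1$, the mixtures $(1-t)\mu^*+t\mu$ generate a copy of the polytope shrunk about the point given by $\mu^*$. This copy is a relative neighborhood of that point. Over finite domains conditional mutual information is continuous, and in the extension of $P^*$ it is positive for every d-connection. This gives the first property.

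Now shrink the neighborhood until $\delta(P)<\eta^2$. Take an $\eta$-faithful extension of $P$ for any graph, and define $\Lambda$ as in Lemma 1. A $\pm1$-valued variable with mean $u$ has entropy at most $\sqrt{1-u^2}$ bits. By Lemma 2 and Jensen's inequality, the conditional entropy of $A$ given $X$ and $\Lambda$ is at most $\sqrt{\delta(P)}<\eta$. So no vertex outside $\{X\}\cup\Lambda$ is adjacent to $A$. The corresponding statement holds for $B$, and Lemma 1(b) applies. Q.E.D.

### 5.2 Countable Domains

Now let $X$ and $Y$ range over the positive integers, while $A$, $B$, and $D$ remain binary. Give the marginals of a graph the total variation metric. A property is **typical** if it holds on a countable intersection of dense open sets. In a complete metric space such an intersection is dense, by Baire's theorem.

**Theorem 6:** Over these domains, the marginals of $G_0$ form a complete metric space, and so do the marginals of $G_2$.

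(a) A typical marginal of $G_0$ is strictly positive, is a faithful marginal of $G_0$, and is a faithful marginal only of direct graphs. In particular it is not a faithful marginal of $G_1$.

(b) A typical marginal of $G_2$ is strictly positive and matches $G_2$, but is not a faithful marginal of any graph.

**Proof.** A marginal is specified by distributions for $X$ and $Y$, a Borel probability measure $\mu$ on the compact space of pairs of functions $(f,g)$, and, for $G_2$, the conditional distribution of $D$ given $A$. Suppose a sequence of marginals converges in total variation. The distributions of $X$ and $Y$ converge. Along a subsequence, $\mu$ converges weakly and the conditional distribution of $D$ converges. The limiting parameters generate the limit, since the probability of each point converges. This proves completeness.

Consider the following countably many conditions, each of which defines an open set.

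(i) For each point of the observed domain: it has positive probability.

(ii) For each d-connection among observed variables: the corresponding dependence holds.

(iii) For each $x$ and each positive integer $n$: some $y$ has $P(X=x,Y=y)>0$ and $E[AB\mid x,y]>1-1/n$.

(iv) The same as (iii), with the roles of $x$ and $y$ exchanged.

Each condition in (i) holds for some marginal. So does each condition in (ii), by Theorems 1 and 2, with unused values given probability zero. In either case the condition is certified by a nonzero polynomial in the probabilities of events. Join the parameters of an arbitrary marginal to those of such a marginal by a line segment. Along the segment the certificate is a polynomial in one variable that is not identically zero. It has finitely many roots, so the condition is dense.

For (iii), first perturb the distributions of $X$ and $Y$ to have full support. Choose $y$ with $P(Y=y)<\varepsilon$, and redefine $g(y)$ to equal $f(x)$. This changes the marginal by less than $\varepsilon$ and makes $E[AB\mid x,y]=1$. So each condition in (iii) is dense, and similarly for (iv).

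Let $P$ satisfy all the conditions. It is strictly positive and matches its graph. In any local model, (1) and (iii) give

$$E|u_x|\ge\sup_yE[u_xv_y]=1.$$

Similarly $E|v_y|=1$. So the distribution of $X,Y,A,B$ is rigid. Part (b) follows from Lemma 4.

For (a), Lemma 1(c) leaves only the existence of a faithful extension for $G_0$ to be shown. Represent $P$ using $L=(f,g)$. By (iii), each $f(x)$ is a limit in probability of variables $g(y)$, so $f$ is almost surely a function of $g$. If $g$ were confined to two functions, the pair $(f(x),g(y))$ would take at most two values, contrary to positivity. By symmetry $f$ is not confined to two functions either. Lemma 3 applies. Q.E.D.

## Appendix: The Correctness of the Splitting Construction

**Lemma 5:** Step E) can be carried out, and $P_H$ is strictly positive.

**Proof.** Witnesses and point masses are Markov for $H$. So every choice of distributions for $X$, $Y$, and $L$ gives a joint distribution that is Markov for $H^+$.

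Each conditional independence relation is a system of polynomial equations in these three distributions. It suffices to find, for each d-connection, one choice that yields dependence, where zero probabilities are allowed. For then we have finitely many polynomials, none identically zero on a product of simplices, and some interior point is a root of none of them.

Let $U$ and $W$ be d-connected given $\mathbf Z$ in $H^+$. Let $e_i$ be the $i$th unit vector. Every point of $\{0,1\}^k$ is a singleton block.

*Case 1: $U$ and $W$ are not both in $\mathbf A$.* The d-connection then holds within one of the subgraphs $X\to A_i\leftarrow L\to B\leftarrow Y$. To see this, note that any path from $\mathbf A\cup\{X\}$ to $\{B,Y\}$ passes through $L\to B$. If $U$ or $W$ is in $\mathbf A$, take it as $A_i$. If the connection is between $X$ and one of $L,B,Y$, the path has a collider in $\mathbf A$. So $\mathbf Z$ meets $\mathbf A$, and we take $A_i\in\mathbf Z$. Otherwise any $i$ will do.

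Restrict $L$ to quadruples of point masses at $0$ and $e_i$, and restrict $Y$ to the block $\gamma=\{e_i\}$. These quadruples correspond to the eight even vectors. With the probabilities of Theorem 1, the variables $X,A_i,L,B,Y$ are a relabeled copy of the faithful distribution constructed there. The other variables are constant, so the dependence holds.

*Case 2: $U=A_i$, $W=A_j$, and $\mathbf Z$ omits $X$ or $L$.* Use the same choice with $e_i+e_j$ in place of $e_i$. Now $A_i=A_j$, and both play the role of $A$ in Theorem 1. Since $A$ is adjacent to both $X$ and $L$ in that faithful model, it is not a function of $\mathbf Z$. Two equal variables that are not functions of $\mathbf Z$ are dependent given $\mathbf Z$.

*Case 3: $U=A_i$, $W=A_j$, and $\mathbf Z$ contains $X$ and $L$.* Then $A_i$ and $A_j$ are d-connected in $H$ given $\mathbf Z\cap\mathbf A$. Concentrate $L$ on four copies of the witness for this triple. Ignoring the shift in step B), the endpoints of the connecting path equal $\xi_0$ and $\xi_t$. The members of $\mathbf Z$ in the tree equal $\xi_{p-1}+\xi_p$, for $1\le p\le t$. With positive probability all these sums equal $1$. On that event $\xi_0$ is a fair bit and $\xi_t$ is a bijective function of it, so the dependence holds.

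For positivity, fix $x$, a value $(\gamma,y)$ of $Y$, and a point $\mathbf a$. The quadruple of four point masses at $\mathbf a$ gives $B=-f_\gamma(x)$, by (2). Choose $\mathbf a'$ so that exactly one of $\mathbf a,\mathbf a'$ is in $\gamma$. Put the point mass at $\mathbf a$ in two positions that include $x$ and $y$, and the point mass at $\mathbf a'$ in the other two. Then $f_\gamma(x)$ is unchanged, $f_\gamma$ is balanced, and $B=f_\gamma(y)=f_\gamma(x)$. So both values of $B$ occur together with $x$, $(\gamma,y)$, and $\mathbf a$. Q.E.D.

Call two points an **$ij$-pair** if they differ in coordinates $i$ and $j$ and in no others.

**Lemma 6:** Suppose that $P_H$ is a faithful marginal of $J^+$, where $J$ is a graph over $\mathbf A$. Suppose that $A_i$ and $A_j$ are adjacent in $J$ or have a common child in $J$. Then some distribution $q$ is Markov for $J$, is supported inside the support of one witness of $H$, and has an $ij$-pair in its support.

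**Proof.** Let $L'$ be the latent variable in the faithful extension for $J^+$. Fix a block $\gamma$. Condition on the first component of $Y$ being $\gamma$, and replace $\mathbf A$ by the variable that is $+1$ when $\mathbf A\in\gamma$ and $-1$ otherwise. By step D) and (2), the resulting distribution has $\delta=0$, and $L'$ is a local model for it.

By Lemma 2, whether $\mathbf A\in\gamma$ is determined by $(X,L')$. This remains true without the conditioning, because $Y$ is independent of $(X,L',\mathbf A)$. Since $\gamma$ was arbitrary, the conditional distribution of $\mathbf A$ given $(X,L')$ is almost surely supported in a single block. It is also almost surely Markov for $J$.

In $J^+$, the vertices $A_i$ and $A_j$ are d-connected given $X$, $L'$, and the rest of $\mathbf A$. So for some such conditional distribution $q$, they are dependent given some value of the rest of $\mathbf A$. The support of a dependent pair of variables lies in no single row or column, and hence contains two points that differ in both coordinates. This gives an $ij$-pair. The block containing it is not a singleton, so it is the support of a witness. Q.E.D.

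A set of points has an **$ij$-square** if its projection on coordinates $i$ and $j$ includes a product of two sets of size two.

**Lemma 7:** Suppose that the support of a witness of $H$ contains an $ij$-pair. Then either

(i) $A_i$ and $A_j$ are adjacent in $H$, and the support has no $ij$-square; or

(ii) $A_i$ and $A_j$ are not adjacent in $H$, and they have a common child in $H$.

**Proof.** Ignore the shift in step B). The sources determine all coordinates, so one or two sources change between the points of the pair. Every source has a child in the connecting tree.

Suppose just one source changes, say $A_i$. All its children in the tree change, so $A_j$ is its child. Throughout the support, $A_j$ equals either $A_i$ or the sum of $A_i$ and another source. So the values of $A_j$ that occur with $A_i=0$ lie in $\{0,1\}$, and those that occur with $A_i=1$ lie in $\{1,2\}$. There is no $ij$-square, and (i) holds.

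Suppose two sources change. They are $A_i$ and $A_j$, and no other vertex changes. Every child of one of them in the tree must therefore have the other as its second parent. Two vertices of a tree have at most one common neighbor. So each of $A_i,A_j$ has exactly one neighbor in the tree, and the connecting path is $A_i\to C\leftarrow A_j$. Step A) chooses a single edge when the endpoints are adjacent, so (ii) holds. Q.E.D.

**Proof of Theorem 3.** Take a distribution that is Markov for $H^+$. Write each $A_i$ as a function of its parents and a noise term, and absorb these noise terms into $L$. Substituting in causal order makes each $A_i$ a function of $X$ and $L$ alone. So the marginal is also a marginal of the graph obtained by deleting all edges of $H$. Conversely, adding edges preserves the Markov Condition. Hence all the graphs $H^+$ have the same marginals.

Now suppose that $A_i$ and $A_j$ are adjacent in $H_1$ but not in $H_2$. By Lemma 5, each $P_H$ is a strictly positive faithful marginal of $H^+$.

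Suppose first that $A_i$ and $A_j$ have no common child in $H_2$. By Lemma 7, no witness of $H_2$ has an $ij$-pair in its support. By Lemma 6, $P_{H_2}$ is not a faithful marginal of $H_1^+$.

Suppose next that they have a common child in $H_2$, and assume that $P_{H_1}$ is a faithful marginal of $H_2^+$. Lemma 6 gives a distribution $q$ that is Markov for $H_2$, lies inside the support of a witness of $H_1$, and has an $ij$-pair in its support. By Lemma 7, the support of $q$ has no $ij$-square.

Without loss of generality $A_i$ is not a descendant of $A_j$ in $H_2$. Then under $q$ they are independent given the parents of $A_j$. These parents do not include $A_i$, so they take the same values at both points of the $ij$-pair. Given those values, $A_i$ and $A_j$ are independent, and each takes two values with positive probability. This gives an $ij$-square, a contradiction. So $P_{H_1}$ is not a faithful marginal of $H_2^+$. Q.E.D.
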